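# The Price of Oscillation in Fast Sparse Nonlinear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded networks for sparse nonlinear regression have been observed to degrade as the link function oscillates faster. We determine how much of this loss is unavoidable. Consider the link $u+\cos(\omega u)$, a Gaussian dictionary and noise level $\sigma$. Exhaustive search recovers an $s$-sparse vector from $\tilde O(s)$ measurements. We prove that, for $\sigma$ between roughly $1/\omega$ and $1$, the threshold for polynomial-time recovery is instead
$$m^*=s\,\omega^2\sigma^{3/2}.$$
A soft-thresholding network of logarithmic depth, with signal-independent weights, reaches this threshold up to logarithmic factors. If worst-case lattice problems are hard, no polynomial-time method improves on it by a factor $s^{\varepsilon}$. Without noise, the network converges to the exact signal from $\tilde O(s\sqrt\omega)$ measurements. For a general trigonometric oscillation, $3/2$ becomes $2-1/r$, where $r$ is the largest order of a critical point.

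## 1 Introduction

We study the recovery of an $s$-sparse vector $x^*\in\mathbb R^n$ from
$$y=f(Ax^*)+\sigma g,\qquad f(u)=u+\varphi(\omega u), \tag{1}$$
where $A\in\mathbb R^{m\times n}$, $g\sim N(0,I_m)$, $\varphi$ is periodic, and the known link $f$ acts entrywise.

For monotone links, Yang et al. [2] showed that stationary points of $\ell_1$-regularized least squares are accurate under suitable conditions on the design. Following LISTA [3, 4], Song et al. [1] unfolded the corresponding iteration into a network called NLISTA. They proved linear convergence for weights that may depend on $x^*$. Up to scaling, all their test links have the form (1). On $10u+\cos(\omega u)$ with $\omega=2,3,4$, every method they tried got worse as $\omega$ grew. This raises the question of what happens when $\omega$ keeps growing, and whether a better architecture or better training can remove the loss.

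Existing theory does not answer it. The generalized Lasso [5] treats the oscillation as noise, and needs about $s\omega^2$ measurements to locate $x^*$ within one wavelength, even when $\sigma=0$. The generative exponent [6] of (1) is one, so that theory places these links in the easiest class. Message-passing thresholds [7] can reveal large computational gaps [8], and they are optimal among first-order methods [9], but they do not bound arbitrary algorithms. Lattice reductions do. Song, Zadik and Bruna [10] and Li, Zadik and Zampetakis [11] used continuous learning with errors (CLWE) [12] to show that noisy, purely periodic links are hard with any polynomial number of samples. These are the closest earlier results. The linear term in (1) makes the problem solvable with polynomially many samples, so a reduction must now find the correct polynomial. The lattice bounds of [13] for sparse linear regression concern ill-conditioned designs or unidentifiable signals.

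In this paper we locate the threshold at
$$m^*=s\,\omega^2\,\bar\sigma^{\,2-1/r},\qquad \bar\sigma=\max(\sigma,1/\omega), \tag{2}$$
where $r$ is the largest order of a critical point of $\varphi$. Above $m^*$, one unfolded network recovers all signals at a linear rate. Below $m^*$, under a worst-case lattice assumption, efficient algorithms cannot tell the oscillation from independent noise. The upper bound holds for all $\sigma\in[0,1]$, and the lower bound for $\sigma\ge s^\varepsilon/\omega$.

## 2 Algorithm Description

Let $\eta(u,\lambda)=\operatorname{sign}(u)\max(|u|-\lambda,0)$. Starting from $x^{(0)}=0$, the network computes
$$x^{(t+1)}=\eta\Big(x^{(t)}+\frac{\beta^{(t)}}{m}A^{\mathrm T}\psi^{(t)}(y,Ax^{(t)}),\ \lambda^{(t)}\Big), \tag{3}$$
with entrywise activations
$$\psi^{(t)}(y,u)=\begin{cases} y-f(u), & t=0 \quad\text{(linear layer)},\\[2pt] \chi\big((y-u-v)/\delta^{(t)}\big), & 1\le t<T \quad\text{(peak layers)},\\[2pt] f'(u)\,(y-f(u)), & t\ge T \quad\text{(NLISTA layers)}.\end{cases}$$
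Here $\chi(z)=ze^{-z^2/2}$, and $v$ is the value of $\varphi$ at a critical point of largest order. Each layer has at most three scalar parameters. The layers of the last type are those of [1], with weight matrix $A$ and no clipping.

NLISTA layers contract once the error is below the wavelength $1/\omega$. The role of the peak layers is to get there. At larger errors, an entry of $y-Ax^{(t)}$ behaves like a linear residual plus $\varphi(\Theta)$, where $\Theta$ is a uniform phase. The density of $\varphi(\Theta)$ is singular at $v$: a fraction of order $\delta^{1/r}$ of the measurements fall within $\delta$ of it. A peak layer uses these measurements and suppresses the others, and the width $\delta^{(t)}$ shrinks with the error. That singularities of a density speed up location estimation is classical [14].

## 3 Convergence Analysis

We begin with the assumptions on the data and the link.

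**Assumption 1.** The entries of $A$ are independent $N(0,1)$ and independent of $g$, and $0\le\sigma\le1$. The signal lies in
$$\Omega_s=\{x\in\mathbb R^n:\|x\|_0\le s,\ 1\le\|x\|\le2\}.$$

**Assumption 2.** $\varphi$ is a fixed nonconstant real trigonometric polynomial of period $2\pi$.

A critical point $\vartheta_c$ has *order* $q\ge2$ if $\varphi-\varphi(\vartheta_c)$ vanishes there to order exactly $q$. We write $r$ for the largest order, so $r=2$ for the cosine.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $a\sim N(0,I_n)$, and $\Theta$ is an independent uniform phase. In scalar expressions, $g$ is an independent $N(0,1)$ variable. Constants $c,C,C_1,\dots$ are positive and depend only on $\varphi$. We put
$$L=\log(mn\omega),\qquad \Xi=\sqrt{sL/m},\qquad E_1=\bar\sigma^{\,1-1/(2r)}\,\Xi,\qquad E_2=\frac{\sigma}{\omega}\,\Xi .$$

Four lemmas prepare the convergence theorem. All proofs are in the supplementary material.

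**Lemma 1.** Let $d=d(\vartheta)$ be the distance from $\vartheta\in\mathbb R$ to a nearest critical point, and let $q$ be the order of that point.

1. $|\varphi'(\vartheta)|\ge c\,d^{q-1}$, and $|\varphi''(z)|\le C(d+|z-\vartheta|)^{q-2}$ for complex $z$ with $|z-\vartheta|\le6$.
2. $\mathbb P(|\varphi(\Theta)-b|\le\delta)\le C\delta^{1/r}$ for all $b\in\mathbb R$ and $\delta>0$.
3. $M(\ell):=\mathbb E\chi'((\varphi(\Theta)-v)/\ell)=(c_\varphi+o(1))\,\ell^{1/r}$ as $\ell\downarrow0$, where $c_\varphi>0$.

The next lemma replaces the true phase by an independent one inside an expectation.

**Lemma 2.** Let $H(a,\vartheta)$ be smooth and $2\pi$-periodic in $\vartheta$, with all derivatives polynomially bounded. Let $\|x\|\ge1/2$, and let $\partial$ denote differentiation in $a$ along $x/\|x\|$. If $\mathbb E|\partial^jH(a,\vartheta)|^2\le C$ for all $\vartheta$ and $j=0,1,2$, then
$$\mathbb EH(a,\omega a^{\mathrm T}x)=\mathbb EH(a,\Theta)+O(\omega^{-2}).$$

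**Lemma 3.** Let $P$ be a set of quadruples of $3s$-sparse vectors of norm at most $3$. For $p\in P$ let $Z_p=\Psi(a^{\mathrm T}p_1,\dots,a^{\mathrm T}p_4,g)$, where $\|\nabla\Psi(z)\|\le C\omega^2(1+\|z\|^2)$ and $\omega\ge C$. Suppose that for all $p\in P$ and $t>0$,
$$\mathbb P(|Z_p|>t)\le2e^{-ct},\qquad \mathbb EZ_p^2\le C\mu,\qquad\text{where } sL^3/m\le\mu\le1 .$$
Then, with probability at least $1-e^{-2L}$, the average of $Z_p$ over $m$ independent copies of $(a,g)$ is within $O(\sqrt\mu\,\Xi)$ of $\mathbb EZ_p$ for all $p\in P$.

**Lemma 4.** Let $x^*$ be $s$-sparse, and suppose $p^{\mathrm T}e\le\rho$ for all $s$-sparse unit vectors $p$. Then $\eta(x^*+e,\rho/\sqrt s)$ is $2s$-sparse and lies within $3\rho$ of $x^*$.

Controlling an update in sparse directions and then thresholding is a standard scheme; see [15] for a general treatment.

**Theorem 1.** Under Assumptions 1 and 2, let $\omega\ge C_1$ and $m\ge C_1sL^3\bar\sigma^{-1/r}$. There exist $T=O(\log\omega)$ and parameters for (3), depending only on $(\varphi,\omega,\sigma,m,n,s)$, such that with probability at least $1-e^{-L}$ the following hold simultaneously for all $x^*\in\Omega_s$.

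(a) $\|x^{(T)}-x^*\|\le C(E_1+\omega^{-2})$.

(b) If also $m\ge C_1Lm^*$, then
$$\|x^{(T+t)}-x^*\|\le\max\{2^{-t}/\omega,\ CE_2\}\qquad\text{for all }t\ge0 .$$

Both conditions on $m$ hold when $m\ge C_1L^3m^*$. If $\sigma=0$, the iterates therefore converge linearly to $x^*$ once $m\ge C_1L^3s\,\omega^{1/r}$.

Without a limit on running time, the frequency costs only logarithmic factors.

**Theorem 2.** Under Assumptions 1 and 2, let $\omega\ge C_1$ and $m\ge C_1sL^3$. There is an estimator whose error, with probability at least $1-e^{-L}$, is at most $CE_2$ for all $x^*\in\Omega_s$.

## 4 Hardness Analysis

We now show that efficient methods cannot close the gap between Theorems 1 and 2.

**Assumption 3.** No polynomial-time quantum algorithm solves the worst-case lattice problem GapSVP within a polynomial approximation factor.

We use it through the following result, restated for standard Gaussians and phases modulo $2\pi$. As in [12], real numbers are handled to polynomially many bits.

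**Lemma 5** ([12, Theorem 3.1 and its corollary]). Let $\Gamma=6\sqrt k$, let $\alpha\in(0,1)$ with $1/\alpha$ polynomially bounded in $k$, and let $w$ be a uniformly random unit vector in $\mathbb R^k$. Under Assumption 3, no polynomial-time algorithm distinguishes, with constant advantage, independent CLWE samples
$$(b,\ \Gamma b^{\mathrm T}w+\alpha g \bmod 2\pi),\qquad b\sim N(0,I_k),$$
from independent null samples $(b,\Theta)$.

A reduction must produce $u+\varphi(\omega u)+\sigma g$ without knowing $u=a^{\mathrm T}x^*$. CLWE samples supply phases of $u$. We can also supply noisy copies $u+\tau\xi$, as long as the sum of $\tau^{-2}$ over all measurements stays below about $s\omega^2$. Taking $\tau=\sigma$ gives only the bound $s\omega^2\sigma^2$, which becomes trivial as $\sigma$ approaches $1/\omega$.

To reach (2), we use a much larger $\tau$ on most measurements, and cancel the resulting error by shifting the frequency of each measurement separately. The next lemma makes this possible, and is the main new ingredient.

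**Lemma 6.** Let $0<\sigma\le1$ and $L\ge\max(C,\log(1/\sigma))$. One can sample, in expected time polynomial in $L$, a tuple $(\vartheta_0,\zeta,\tau,\nu)$ with
$$\tau\ge\sigma/2,\qquad|\nu|\le1/(2\sigma),\qquad\mathbb E\tau^{-2}\le CL^7\sigma^{-2+1/r},$$
such that, for an independent $\xi\sim N(0,1)$,
$$d_{\rm TV}\Big((\vartheta_0+\nu\tau\xi \bmod 2\pi,\ \zeta+\tau\xi),\ (\Theta,\ \varphi(\Theta)+\sigma g)\Big)\le Ce^{-L^2/4}.$$

Let $s'=s-1$, and let $\Pi$ be the law of $x^*=(1,x',0,\dots,0)$ with $x'\sim N(0,I_{s'}/s')$. This signal lies in $\Omega_s$ with probability $1-o(1)$ as $s\to\infty$.

**Theorem 3.** Let Assumptions 1–3 hold, with $x^*$ drawn from $\Pi$, and fix $\varepsilon>0$. Let $n,m,\omega,\sigma$ be efficiently computable functions of $s$, with $n,m,\omega$ polynomially bounded. Suppose
$$\Delta:=L^{-4}\min\Big\{\sigma,\ \sigma^{1-1/(2r)}\sqrt{s/m}\Big\}\ \ge\ s^{\varepsilon}/\omega .$$
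Then no polynomial-time algorithm does either of the following for all large $s$.

(a) Given $(A,y)$, output $\hat x$ with $\|\hat x-x^*\|\le\Delta/4$ with probability at least $1/3$.

(b) Distinguish, with constant advantage, $(A,y)$ from $(A,\tilde y)$, where $\tilde y_i=(Ax^*)_i+\varphi(\Theta_i)+\sigma g_i$ and the $\Theta_i$ are independent uniform phases.

The algorithm knows $A$, $f$, $\sigma$ and the support of $x^*$. The theorem thus covers any network that is trained for the given dictionary on synthetic data in polynomial time.

Two parts of the proof adapt known ideas. Padding and rejection sampling of CLWE samples appear in [12, 16]. Conditioning a Gaussian secret on a Gaussian hint is used for entropic and hint LWE in [17, 18].

## 5 Comparison among Links

Fix $\varepsilon>0$, let $s^\varepsilon/\omega\le\sigma\le1$, and let the parameters be polynomially bounded in $s$. The three theorems give the following.

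- **Threshold.** Exhaustive search reaches error $1/\omega$ from $O(sL^3)$ measurements, and the network (3) from $O(L^3m^*)$. Under Assumption 3, no polynomial-time method reaches it from $m\le s^{-\varepsilon}m^*$, because then $\Delta\ge L^{-4}s^{\varepsilon/2}/\omega$.
- **Error below the threshold.** For $C_1sL^3\sigma^{-1/r}\le m\le s^{-\varepsilon}m^*$, the best polynomial-time error is $E_1$ up to a factor $O(L^{9/2})$, and $x^{(T)}$ attains it. Exhaustive search attains $E_2$, which is smaller by the factor $\omega\sigma^{-1/(2r)}$.

**Table 1.** Measurements per nonzero entry, $m^*/s$, at the polynomial-time threshold.

| $f(u)$ | $r$ | general $\sigma$ | $\sigma=1$ | $\sigma\approx1/\omega$ |
|---|---|---|---|---|
| $u+\cos(\omega u)$ | 2 | $\omega^2\sigma^{3/2}$ | $\omega^2$ | $\omega^{1/2}$ |
| $u+\sin^3(\omega u)$ | 3 | $\omega^2\sigma^{5/3}$ | $\omega^2$ | $\omega^{1/3}$ |
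| $u+\sin^4(\omega u)$ | 4 | $\omega^2\sigma^{7/4}$ | $\omega^2$ | $\omega^{1/4}$ |

At constant noise the threshold is of order $s\sup|f'|^2$, which agrees with the emphasis that [1] places on $\sup|f'|$. At low noise this quantity no longer decides the difficulty. All three links have $\sup|f'|\asymp\omega$, yet their thresholds differ polynomially.

## 6 Conclusion

We have determined, up to subpolynomial factors and under a worst-case lattice assumption, how many measurements efficient sparse regression needs with an oscillating link. An unfolded network with three scalars per layer attains the bound. The lower bound does not cover $\sigma<s^{\varepsilon}/\omega$. Theorem 1 still applies there, and it remains open whether $s\omega^{1/r}$ is optimal at every smaller inverse-polynomial noise level.

---

# Supplementary Material

## A Proofs of Lemmas 1–4

**Lemma 1.** There are finitely many critical points per period. On the closed interval of points nearest to $\vartheta_c$, the function $\varphi'(\vartheta)/(\vartheta-\vartheta_c)^{q-1}$ is continuous and nonzero. The function $\varphi''(z)/(z-\vartheta_c)^{q-2}$ is entire. This gives part 1.

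The set $\{d\le\delta^{1/r}\}$ has measure $O(\delta^{1/r})$ in one period. Its complement consists of boundedly many intervals, on each of which $\varphi$ is monotone with $|\varphi'|\ge c\delta^{1-1/r}$. This gives part 2.

For part 3, points outside fixed neighborhoods of the zeros of $\varphi-v$ contribute an exponentially small amount. Near a zero of order $q$, where $1\le q\le r$, rescale $\vartheta$ by $\ell^{1/q}$. Since $\chi'$ is even, dominated convergence gives the contribution $\ell^{1/q}\big(c\int_0^\infty\chi'(t^q)\,dt+o(1)\big)$ with $c>0$. At least one zero has $q=r$, and integration by parts gives
$$\int_0^\infty\chi'(t^r)\,dt=\frac1r\Big(1-\frac1r\Big)\int_0^\infty\chi(z)z^{1/r-2}\,dz>0 .\qquad\square$$

**Lemma 2.** Expand $H=\sum_lH_l(a)e^{il\vartheta}$. The term $l=0$ gives $\mathbb EH(a,\Theta)$. For $l\ne0$, put $t=a^{\mathrm T}x/\|x\|$ and integrate by parts twice in $t$:
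$$\big|\mathbb EH_l(a)e^{il\omega a^{\mathrm T}x}\big|\le\frac{\mathbb E|\partial^2H_l-2t\,\partial H_l+(t^2-1)H_l|}{(l\omega\|x\|)^2}\le\frac{C}{l^2\omega^2}.$$
Summing over $l$ finishes the proof. $\square$

**Lemma 3.** Split at $|Z_p|=C'L$ for a large constant $C'$, and apply Cauchy–Schwarz to the tail. Since $e^{-L}\le\mu$, for every $j\ge2$ we get
$$\mathbb E|Z_p|^j\le C\mu(C'L)^{j-2}+C^jj!\,e^{-L}\le j!\,C''\mu\,(C''L)^{j-2}.$$
By Bernstein's inequality [19, Theorem 2.10], the deviation for a fixed $p$ is at most $C(\sqrt{\mu t/m}+Lt/m)$ with probability $1-2e^{-t}$.

The set $P$ has an $e^{-20L}$-net of size $e^{O(sL)}$. Take $t$ to be a large multiple of $sL$ and use a union bound. The deviation on the net is $O(\sqrt\mu\,\Xi)$ because $sL^3/m\le\mu$.

By Markov's inequality, all $m$ copies satisfy $\|a\|+|g|\le e^{2L}$ with probability at least $1-4e^{-3L}$. On that event the average is $Ce^{8L}$-Lipschitz in $p$, and so is the expectation. The bound therefore extends from the net to $P$. $\square$

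**Lemma 4.** Fewer than $s$ entries of $e$ exceed $\rho/\sqrt s$ in absolute value. Hence, off the support of $x^*$, the output has fewer than $s$ nonzero entries and norm at most $\rho$. On the support, the error is at most $\rho+\sqrt s\cdot\rho/\sqrt s=2\rho$. $\square$

## B Proof of Theorem 1

For a layer with input $x$, put $h=x^*-x$, and let $e=\frac\beta mA^{\mathrm T}\psi-h$ be the error before thresholding. Below, $p$ ranges over $s$-sparse unit vectors.

We apply Lemma 3 $O(\log\omega)$ times, each time to a deterministic set containing all admissible $(p,x^*,x)$. The conclusions are therefore uniform in $x^*$, and the total failure probability is at most $e^{-L}$. The gradient and tail conditions of Lemma 3 follow in each case from $|f'|\le C\omega$, $|f''|\le C\omega^2$, $\delta\ge1/\omega$, and the boundedness of $\varphi$, $\chi$ and $\chi'$. The constant $C_1$ is chosen last.

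Fix $\delta_0\le1/2$ such that $M(\ell)/(c_\varphi\ell^{1/r})\in[0.99,1.01]$ for all $\ell\le2\delta_0$.

**Linear layer.** Take $\beta^{(0)}=1$. By Lemma 2,
$$\mathbb E\big[(a^{\mathrm T}p)(f(a^{\mathrm T}x^*)+\sigma g-f(0))\big]=p^{\mathrm T}x^*+O(\omega^{-2}).$$
Lemma 3 with $\mu=1$ and Lemma 4 give a threshold for which $x^{(1)}$ is $2s$-sparse with error at most $C(\Xi+\omega^{-2})$. If $\bar\sigma>\delta_0$, this proves (a) with $T=1$. Otherwise we continue, noting that this error is at most $\delta_0/10$.

**Peak layers.** Suppose $x$ is $2s$-sparse and $\|h\|\le\rho\le\delta_0/10$. Set $\delta=\max(10\rho,\bar\sigma)\le\delta_0$ and
$$Z=(a^{\mathrm T}p)\,\chi\Big(\frac{a^{\mathrm T}h+\varphi(\omega a^{\mathrm T}x^*)+\sigma g-v}{\delta}\Big).$$
Since $\|h\|\le\delta$, Lemma 2 applies to both $Z$ and $Z^2$, conditionally on $g$. We may thus replace $\omega a^{\mathrm T}x^*$ by $\Theta$ in their means at a cost $O(\omega^{-2})$.

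Lemma 1(2) and the decay of $\chi$ then give $\mathbb EZ^2\le C\delta^{1/r}$. Gaussian integration by parts gives
$$\mathbb EZ=(p^{\mathrm T}h)\,D(\sigma^2+\|h\|^2)+O(\omega^{-2}),$$
where
$$D(u)=\frac1\delta\,\mathbb E\chi'\Big(\frac{\varphi(\Theta)-v+\sqrt u\,g}{\delta}\Big)=\frac{\delta^2}{\ell^3}M(\ell),\qquad\ell=\sqrt{\delta^2+u}.$$
The last equality follows by differentiating the identity $\mathbb E\chi((z+\sqrt u g)/\delta)=(\delta/\ell)^2\chi(z/\ell)$ in $z$.

Choose $\beta=1/D(\sigma^2)$. Since $\sigma\le\delta$ and $\|h\|\le\delta/10$, the choice of $\delta_0$ gives
$$0<\beta\le C\delta^{1-1/r},\qquad|\beta D(\sigma^2+\|h\|^2)-1|\le1/20 .$$
Lemma 3 applies with $\mu=\delta^{1/r}\ge\bar\sigma^{1/r}\ge sL^3/m$, and yields
$$p^{\mathrm T}e\le\frac\rho{20}+C\big(\delta^{1-1/(2r)}\Xi+\omega^{-2}\big)\le\frac\rho{20}+C\big(10\rho\,\bar\sigma^{-1/(2r)}\Xi+E_1+\omega^{-2}\big).$$
Here $\bar\sigma^{-1/(2r)}\Xi\le C_1^{-1/2}$. So $p^{\mathrm T}e\le\rho/6$ whenever $\rho\ge C_2(E_1+\omega^{-2})$, for a suitable $C_2\ge1$.

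By Lemma 4, the threshold $\lambda=\rho/(6\sqrt s)$ gives a $2s$-sparse output with error at most $\rho/2$. Start from $\rho=\delta_0/10$ and halve until $\rho<C_2(E_1+\omega^{-2})$. This takes $O(\log\omega)$ layers and proves (a).

**NLISTA layers.** Suppose $x$ is $2s$-sparse and $\|h\|\le\rho\le c_0/\omega$, where $c_0\le1/2$ is a small constant. Then $\|x\|\ge1/2$. Put
$$\Lambda=\mathbb E(1+\omega\varphi'(\Theta))^2\asymp\omega^2,\qquad\beta=1/\Lambda,$$
and write $h=\|h\|\hat h$ with $\hat h$ a $3s$-sparse unit vector. Then $\beta(a^{\mathrm T}p)\psi=\|h\|Z_1+(\sigma\omega/\Lambda)Z_2$, where
$$Z_1=\frac{(a^{\mathrm T}p)(a^{\mathrm T}\hat h)f'(a^{\mathrm T}x)}{\Lambda}\int_0^1f'(a^{\mathrm T}x+t\,a^{\mathrm T}h)\,dt,\qquad Z_2=\frac{(a^{\mathrm T}p)\,g\,f'(a^{\mathrm T}x)}{\omega}.$$
Clearly $\mathbb EZ_2=0$. Replacing the integral by $f'(a^{\mathrm T}x)$ changes $\mathbb EZ_1$ by $O(\omega\|h\|)$. Lemma 2 then gives $\mathbb EZ_1=p^{\mathrm T}\hat h+O(c_0+\omega^{-2})$. By Lemma 3 with $\mu=1$,
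$$p^{\mathrm T}e\le C\rho\,(c_0+\omega^{-2}+\Xi)+CE_2 .$$
These two applications of Lemma 3 cover all $\rho\le c_0/\omega$ at once.

For $c_0$ small and $C_1$ large, the right side is at most $\rho/6$ whenever $\rho\ge C_3E_2$, and moreover $C_3E_2\le c_0/\omega$. In the $t$-th NLISTA layer use the threshold $\rho_t/(6\sqrt s)$, where
$$\rho_t=\max(2^{-t}c_0/\omega,\ C_3E_2).$$
By Lemma 4, an initial error of at most $c_0/\omega$ becomes at most $\rho_t$ after $t$ layers. This stage uses only $m\ge C_1sL^3$.

Finally, $m\ge C_1Lm^*$ means $E_1\le C_1^{-1/2}/\omega$. Part (a) then gives $\|x^{(T)}-x^*\|\le c_0/\omega$, which proves (b). $\square$

## C Proof of Theorem 2

Let $\hat x$ minimize $\frac1m\|y-f(Ax)\|^2$ over $\Omega_s$. With $h=x^*-x$, the mean of this loss is $\sigma^2+Q$, where
$$Q=\mathbb E(a^{\mathrm T}h+W)^2,\qquad W=\varphi(\omega a^{\mathrm T}x^*)-\varphi(\omega a^{\mathrm T}x).$$
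We claim that $Q\ge c$ whenever $\|h\|\ge c_0/\omega$.

Write $\varphi(\vartheta)=\sum_{|j|\le K}\varphi_je^{ij\vartheta}$. If $c_0/\omega\le\|h\|\le1/(2K)$, then $\|jx^*-lx\|\ge1/2$ for distinct $j,l\in[-K,K]$. Hence
$$\mathbb EW^2=2\sum_j|\varphi_j|^2\big(1-e^{-j^2\omega^2\|h\|^2/2}\big)+O(e^{-\omega^2/8})\ge4c_1^2$$
for some constant $c_1\le1/(2K)$. If $\|h\|\le c_1$, the triangle inequality gives $\sqrt Q\ge c_1$. If $\|h\|>c_1$, then Cauchy–Schwarz and Lemma 2 give
$$\sqrt Q\ge\mathbb E\big[(a^{\mathrm T}\hat h)(a^{\mathrm T}h+W)\big]=\|h\|+O(\omega^{-2})\ge c_1/2 .$$
This proves the claim.

By Lemma 3, the loss is uniformly within $O(\Xi)$ of its mean, so $\|\hat x-x^*\|\le c_0/\omega$. Now run the NLISTA layers of Section B from $\hat x$, and take their limit if $\sigma=0$. $\square$

## D Proof of Lemma 6

Put $\sigma'=\sigma/\sqrt2$ and $\gamma=1/(9L^2)$.

**Step 1: a Gaussian window on which $\varphi$ is nearly linear.** Call a pair $(\vartheta,R)$ *flat* if
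$$(2LR)^2\max_{z\in\mathbb C,\ |z-\vartheta|\le2LR}|\varphi''(z)|\le\sigma' .$$
Let $R_j=2^{-j}/L$. For some $J\le CL$, every pair $(\vartheta,R_J)$ is flat. Start from a uniform phase $\vartheta^{(0)}$ and set
$$\vartheta^{(j+1)}=\vartheta^{(j)}+\sqrt{R_j^2-R_{j+1}^2}\;g_j,$$
with independent standard Gaussians $g_j$. Let $(\vartheta_1,R)$ be the first flat pair $(\vartheta^{(j)},R_j)$.

The increments after this stopping time sum to $RX$, where $X\sim N(0,1)$ is independent of $(\vartheta_1,R)$. The limit $\vartheta_1+RX$ of the walk is uniform modulo $2\pi$. Each $\vartheta^{(j)}$ is also uniform, so the density of $\vartheta_1$ modulo $2\pi$ is at most $J+1$ times the uniform density.

Let $d$ and $q$ be as in Lemma 1 at the point $\vartheta_1$. We claim that, if $|g_j|\le L$ for all $j<J$, then
$$\sigma^2+R^2\varphi'(\vartheta_1)^2\ge cL^{-2}\sigma(\sigma+d^r). \tag{4}$$
This is immediate if $d^q\le\sigma$, so assume $d^q>\sigma$. By Lemma 1(1) and $d\le\pi$, it suffices to show $(LR)^2\ge c\,\sigma d^{2-q}$.

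Since $\sigma d^{2-q}<d^2$, this holds if $LR\ge d$. It also holds if the walk stopped at $j=0$, where $LR=1$. In the remaining case, the previous pair had radius $2R$, was centered within $2LR$ of $\vartheta_1$, and was not flat. Lemma 1(1) then gives
$$\sigma'\le C(LR)^2(d+6LR)^{q-2}\le C'(LR)^2d^{q-2}.$$
This proves (4).

**Step 2: extracting an independent Gaussian.** Condition on $(\vartheta_1,R)$ and define the entire function
$$e(z)=\frac{\varphi(\vartheta_1+Rz)-\varphi(\vartheta_1)-R\varphi'(\vartheta_1)z}{\sigma'} .$$
Flatness gives $|e|\le1$ and $|e'|\le1$ on $|z|\le2L$. Let $g',g''$ be fresh standard Gaussians and put $Y=e(X)+g'$. Averaged over $(\vartheta_1,R)$, the pair
$$\big(\vartheta_1+RX \bmod 2\pi,\ \ \varphi(\vartheta_1)+R\varphi'(\vartheta_1)X+\sigma'Y+\sigma'g''\big) \tag{5}$$
has exactly the law of $(\Theta,\varphi(\Theta)+\sigma g)$.

The density of $(X,Y)$ is
$$p(x,y)=\frac1{2\pi}\exp\Big(-\frac{x^2}2-\frac{(y-e(x))^2}2\Big),$$
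which is entire in $x$. For $|z|\le L+1$ and $|y|\le L$ we have $|\partial_z\log p(z,y)|\le3L$. Therefore
$$\Big|\frac{p(x+i\gamma t,y)}{p(x,y)}-1\Big|\le e^{1/3}-1<\frac12\qquad\text{for real }x,y,t\in[-L,L]. \tag{6}$$

With $G\sim N(0,1)$, define
$$p_0(x,y)=\mathbf 1\{|x|,|y|\le L\}\ \mathbb E\big[\operatorname{Re}p(x+i\gamma G,y)\,;\ |G|\le L\big].$$
By (6), the integrand is nonnegative. Let $\mathcal Z=\iint p_0$. For each $|t|\le L$, apply Cauchy's theorem on the rectangle with corners $\pm L$ and $\pm L+i\gamma t$. By (6), the vertical sides contribute at most $\frac32\gamma L\,(p(L,y)+p(-L,y))$. Integrating over $y$ gives $\mathcal Z\le1+e^{-L^2/2}$.

We can sample $(X_0,Y_0)\sim p_0/\mathcal Z$ by rejection. Draw $(X,Y)\sim p$ and $G$, and discard them unless all three lie in $[-L,L]$. Then accept with probability $\operatorname{Re}p(X+i\gamma G,Y)/(2p(X,Y))$. By (6), each trial succeeds with at least constant probability.

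Let $\xi_1\sim N(0,1)$ be independent. For $|x|\le L-1$ and $|y|\le L$, nonnegativity shows that the density of $(X_0+\gamma\xi_1,Y_0)$ at $(x,y)$ is at least
$$\frac1{\mathcal Z}\,\mathbb E\big[\operatorname{Re}p(x+\gamma(\xi_1+iG),y)\,;\ \xi_1^2+G^2\le L^2\big]=\frac{1-e^{-L^2/2}}{\mathcal Z}\,p(x,y).$$
The equality is the mean value property, since the law of $\xi_1+iG$ is rotation invariant. The region $\{|x|\le L-1,\ |y|\le L\}$ has $p$-mass at least $1-4e^{-(L-1)^2/2}$. Hence $(X_0+\gamma\xi_1,Y_0)$ is within total variation $Ce^{-L^2/4}$ of $(X,Y)$.

**Step 3: the tuple.** Substitute $(X_0+\gamma\xi_1,Y_0)$ for $(X,Y)$ in (5), and put $\zeta=\varphi(\vartheta_1)+R\varphi'(\vartheta_1)X_0+\sigma'Y_0$. The pair becomes
$$(\vartheta_1+RX_0,\ \zeta)+\big(R\gamma\xi_1,\ R\gamma\varphi'(\vartheta_1)\xi_1+\sigma'g''\big).$$
Define
$$\tau^2=\sigma'^2+R^2\gamma^2\varphi'(\vartheta_1)^2,\qquad\nu=R^2\gamma^2\varphi'(\vartheta_1)/\tau^2 .$$
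Given $(\vartheta_1,R,X_0,Y_0)$, the second coordinate of the Gaussian vector is $\tau\xi$ with $\xi\sim N(0,1)$. The first is $\nu\tau\xi$ plus a Gaussian independent of $\xi$. Adding this last Gaussian to $\vartheta_1+RX_0$ defines $\vartheta_0$, and gives the required representation.

Clearly $\tau\ge\sigma/2$ and $|\nu|\le R\gamma/\tau\le1/(2\sigma)$. Also $\tau^2\ge\gamma^2(\sigma^2+R^2\varphi'(\vartheta_1)^2)$. By (4) and the density bound for $\vartheta_1$,
$$\mathbb E\tau^{-2}\le CL^6(J+1)\int_0^\pi\frac{dt}{\sigma(\sigma+t^r)}+CJ\sigma^{-2}e^{-L^2/2}\le C'L^7\sigma^{-2+1/r},$$
where the last step uses $e^{-L}\le\sigma$. $\square$

## E Proof of Theorem 3

We may assume $\varepsilon\le1/2$. Put $k=\lceil s^{\varepsilon/2}\rceil$; every large $k$ arises in this way. The hypothesis gives $\omega\Delta/k\to\infty$, $\sigma\ge1/\omega$ and $\omega\ge s^\varepsilon$. In particular Lemma 6 applies, and $|\nu|\le\omega/2$. Choose $\alpha$ inverse polynomial in $k$ with $m\omega\alpha/\sigma\to0$.

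We turn the samples of Lemma 5, with unknown secret $w$, into an instance of (1).

### The reduction

**Step 1: the signal.** Draw three independent objects:

- a hint $x_0\sim N(0,(1+\Delta^2)I_{s'}/s')$;
- a uniformly random $s'\times k$ matrix $U$ with orthonormal columns;
- a scalar $\kappa$, distributed as the norm of an $N\big(0,\frac{\Delta^2}{s'(1+\Delta^2)}I_{s'}\big)$ vector.

Abort unless $\Delta/2\le\kappa\le2\Delta$. Put $\bar x=x_0/(1+\Delta^2)$. The signal, which the reduction does not know, is
$$x^*=(1,x',0,\dots,0),\qquad x'=\bar x+\kappa Uw .$$

**Step 2: phases at shifted frequencies.** For each $i\le m$, draw $(\vartheta_{0i},\zeta_i,\tau_i,\nu_i)$ from Lemma 6, and set
$$V=\big((\omega+\nu_i)\kappa/\Gamma\big)^2,\qquad N=\lceil V\rceil .$$
For large $s$ we have $k\le V\le N\le\omega^2$.

Add $N$ fresh input samples to obtain a pair $(b,z)$, where $b$ has covariance $NI_k$. Accept it with probability $\exp(-\|b\|^2(V^{-1}-N^{-1})/2)$, and repeat otherwise. A trial succeeds with probability $(V/N)^{k/2}\ge e^{-1/2}$, and the accepted $b$ is Gaussian with covariance $VI_k$.

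With a fresh standard Gaussian vector $\tilde g\in\mathbb R^{s'}$ and a fresh standard Gaussian scalar $\tilde g_0$, put
$$a_i'=Ub/\sqrt V+(I-UU^{\mathrm T})\tilde g,\qquad z_i=z+(\omega+\nu_i)\,a_i'^{\mathrm T}\bar x+\alpha\sqrt{\omega^2-N}\,\tilde g_0 .$$
On CLWE input, the choice of $V$ gives
$$z_i\equiv(\omega+\nu_i)\,a_i'^{\mathrm T}x'+e_i\pmod{2\pi}. \tag{7}$$
Conditionally on $w$, Step 1 and the tuples, the $a_i'$ are standard Gaussian vectors, the $e_i$ are centered Gaussians of variance $\omega^2\alpha^2$, and all of them are independent.

**Step 3: noisy linear measurements.** Let $A'$ have rows $a_i'^{\mathrm T}$, let $D=\operatorname{diag}(\tau_i^2)$, and let
$$S=D-(\Delta^2/s')A'A'^{\mathrm T}.$$
Abort unless $S\succeq0$. Let $c\in\mathbb R^m$ be $A'x_0$ plus a fresh centered Gaussian vector of covariance $S$.

**Step 4: the output.** Draw $a_{i1}$ from the set
$$\{t\in\mathbb R:\ \omega t\equiv\vartheta_{0i}+\nu_ic_i-z_i\pmod{2\pi}\}$$
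with probabilities proportional to $e^{-t^2/2}$. Row $i$ of $A$ is $(a_{i1},a_i')$ followed by fresh standard Gaussians. Set
$$y_i=a_{i1}+c_i+\zeta_i .$$

Truncating the rejection loops makes the running time polynomial, at a cost $o(1)$ in total variation.

### Distribution of the output

Consider an ideal experiment that never aborts. In Step 2 it draws $a_i'$ and $e_i$ directly and defines $z_i$ by (7). If $S\not\succeq0$ in Step 3, it lets $c$ be $A'x'$ plus a fresh centered Gaussian of covariance $D$. On CLWE input, the real and ideal experiments can be coupled to agree unless the real one aborts.

Step 1 aborts with probability $o(1)$, by concentration of $\kappa$. Step 3 aborts only if $(\Delta/\sqrt{s'})\|D^{-1/2}A'\|>1$. We use the Chevet–Gordon inequality $\mathbb E\|BA'\|\le\|B\|_F+\sqrt{s'}\|B\|$ for a fixed matrix $B$. Together with Lemma 6, it gives
$$\frac{\Delta}{\sqrt{s'}}\,\mathbb E\|D^{-1/2}A'\|\le C\Delta\sqrt{\frac{mL^7\sigma^{-2+1/r}}{s}}+\frac{2\Delta}\sigma=O(L^{-1/2}).$$
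So this abort also has probability $o(1)$, and we may work in the ideal experiment.

For each fixed $w$, the vector $\kappa Uw$ is a centered Gaussian of covariance $\frac{\Delta^2}{s'(1+\Delta^2)}I$, independent of $x_0$. Computing covariances shows that $x'$ and $x_0-x'$ are independent centered Gaussians, with covariances $I/s'$ and $\Delta^2I/s'$. In particular $x^*\sim\Pi$.

Thus $x'$, $x_0-x'$, $A'$, the tuples and $e$ are mutually independent. Condition on all of them except $x_0-x'$, which determines $S$. If $S\succeq0$, then $c-A'x'$ is a centered Gaussian of covariance $(\Delta^2/s')A'A'^{\mathrm T}+S=D$. Otherwise the same holds by definition. Therefore
$$c_i=a_i'^{\mathrm T}x'+\tau_i\xi_i, \tag{8}$$
where the $\xi_i$ are independent standard Gaussians, independent of $x'$, $A'$, the tuples and $e$.

Let $u_i=(Ax^*)_i=a_{i1}+a_i'^{\mathrm T}x'$. Substituting (7) and (8) into Step 4 gives
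$$(\omega u_i \bmod 2\pi,\ y_i-u_i)=(\vartheta_{0i}+\nu_i\tau_i\xi_i-e_i \bmod 2\pi,\ \zeta_i+\tau_i\xi_i). \tag{9}$$
The pairs on the right are independent of each other and of $(x',A')$. By Lemma 6, each is within total variation $Ce^{-L^2/4}$ of $(\Theta,\varphi(\Theta+e_i)+\sigma g)$. Since $\varphi$ is Lipschitz, the latter is within $C\omega\alpha/\sigma$ of $(\Theta,\varphi(\Theta)+\sigma g)$.

The output $(a_{i1},y_i)$ is a randomized function of $(x',a_i')$ and the pair on the right of (9). Replace that pair by an exact copy $(\Theta_i,\varphi(\Theta_i)+\sigma g_i)$. Then $y_i=f(u_i)+\sigma g_i$, with $g_i$ independent of $A$ and $x^*$. Moreover, $a_{i1}$ is now drawn from a uniformly random coset of $(2\pi/\omega)\mathbb Z$, independent of $(x',a_i')$. By Poisson summation, its density is the standard Gaussian density divided by
$$\sum_{l\in\mathbb Z}e^{-l^2\omega^2/2}e^{il\omega t}=1+O(e^{-\omega^2/2}).$$
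Hence the total variation distance between the law of $(x^*,A,y)$ and model (1) with $x^*\sim\Pi$ is at most
$$o(1)+Cm\big(e^{-L^2/4}+\omega\alpha/\sigma+e^{-\omega^2/2}\big)=o(1).$$

### Proof of (b)

On null input, define $x'$ using any fixed unit vector $w$. The abort bounds and (8) are unchanged, while the $z_i$ are now uniform and independent of all other variables in Steps 1–3. So $a_{i1}$ is independent of those variables, and within $O(e^{-\omega^2/2})$ of a standard Gaussian. Also $y_i=u_i+\zeta_i+\tau_i\xi_i$.

By Lemma 6, the output is within $o(1)$ of $(A,\tilde y)$. A test as in (b) would therefore distinguish CLWE input from null input, contradicting Lemma 5.

### Proof of (a)

Run the supposed estimator on the output, and let $\hat x'$ consist of coordinates $2,\dots,s$ of its answer. On CLWE input, the error $\epsilon=\hat x'-x'$ satisfies $\|\epsilon\|\le\Delta/4\le\kappa/2$ with probability at least $1/3-o(1)$. Let $\hat w$ be the unit vector in the direction of
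$$U^{\mathrm T}(\hat x'-\bar x)=\kappa w+U^{\mathrm T}\epsilon .$$
When the estimator succeeds, the component of this vector along $w$ is at least $\kappa/2$.

In the ideal experiment, $(x',A,y)$ depends on $U$ only through $Uw$. Given $w$, $Uw$, $\kappa$ and $\epsilon$, the restriction of $U$ to $w^\perp$ is therefore a uniformly random isometry into $(Uw)^\perp$. So the component of $U^{\mathrm T}\epsilon$ orthogonal to $w$ has conditional mean square at most $\|\epsilon\|^2(k-1)/(s'-1)$. By Markov's inequality, with probability at least $1/3-o(1)$,
$$\Gamma\|\hat w-w\|\le\Gamma L\sqrt{k/s}=6kL/\sqrt s=o(1).$$

Finally, take one fresh input sample $(b,z)$. Accept if the reduction did not abort and $z-\Gamma b^{\mathrm T}\hat w$ lies within $1/10$ of $2\pi\mathbb Z$. CLWE input is accepted with probability at least $1/3-o(1)$, and null input with probability at most $1/(10\pi)$. This contradicts Lemma 5. $\square$
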